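\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
\textbf{Finite Rank Perturbations and the Full Spectrum\\ of Wigner Matrices with Tail Index in \((2,4]\)}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let \(P=\frac{1}{\sqrt n}A+\sum_j\theta_jv_jv_j^T\) be a finite rank perturbation of a real Wigner matrix whose entries have a symmetric law with unit variance. When the tail index \(\alpha\) of this law is at most \(4,\) the noise has outliers of its own, and the largest eigenvalue no longer identifies the perturbation. This paper studies what the whole spectrum retains. With no further moment assumption, \(\tr f(P)\) is asymptotically normal, without centering or scaling, for every odd \(f\in C_c^\infty.\) In particular, the outlier location \(\theta+\theta^{-1}\) of a supercritical rank one spike can be read from the asymmetry of the spectrum. Next, take a smooth density with \(\alpha\in(2,4]\) (for instance a Student law), all \(|\theta_j|<1,\) and vectors \(v_j\) that are either independent and uniform or fixed and finitely supported. We find the limit of the likelihood ratio of all \(n\) eigenvalues. For \(\alpha<4\) it is log-normal and depends only on the odd power sums of the \(\theta_j;\) a pair of spikes \(\pm\theta\) is invisible in total variation. For \(\alpha=4\) the even power sums of order at least four reappear, blurred by a Poisson process. For these densities and vectors, a rank one perturbation can be reliably detected from the eigenvalues if and only if \(|\theta|\geq1.\)
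\end{abstract}

\section{Introduction}

A signal of low rank observed through a large noise matrix is usually looked for among the eigenvalues. The basic model is
\[P=H+\Theta,\qquad H=(h_{ij})=\frac{1}{\sqrt n}A,\qquad \Theta=\sum_j\theta_jv_jv_j^T,\]
where \(A\in\R^{n\times n}\) is symmetric, \((a_{ij})_{i\leq j}\) are i.i.d., the \(v_j\) are unit vectors, and the finitely many \(\theta_j\) do not depend on \(n.\) Throughout,
\begin{equation}\label{basic}
a_{11}\overset{d}{=}-a_{11},\qquad \E[a_{11}^2]=1.
\end{equation}
For light tails and \(\Theta=\theta vv^T,\) the largest eigenvalue stays at \(2\) when \(0<\theta\leq1\) and moves to \(\theta+\theta^{-1}\) when \(\theta>1\) (P\'ech\'e~\cite{peche}, Capitaine et al.~\cite{cdf}). This is the Wigner version of the BBP transition~\cite{bbp}.

Suppose instead that \(a_{11}\) is regularly varying with index \(\alpha<4.\) The extreme eigenvalues then follow the largest entries (Soshnikov~\cite{sosh}, Auffinger et al.~\cite{abp}). Diaconu~\cite{source} showed that a spike competes with them only at their own scale, which is \(n^{2/\alpha-1/2+o(1)}\) in the present normalization. When \(x^4\Pp(|a_{11}|>x)\to c\in(0,\infty),\) the largest entry acts on \(\lambda_1\) like a spike with a Fr\'echet strength (Diaconu~\cite{old}, Han~\cite{han}), and by \cite{source} the limit of \(\lambda_1(P)\) is the larger of this contribution and one coming from \(\theta.\) In neither regime does \(\lambda_1(P)\) determine a fixed \(\theta.\) This leaves open whether the perturbation has disappeared from the spectrum or only from its edge.

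The corresponding question is well understood for Gaussian noise. No test based on the eigenvalues reliably detects a subcritical spike (Montanari et al.~\cite{mrz}; Onatski et al.~\cite{omh} for covariance matrices), and the best test is a linear statistic. For entries with all moments finite, Baik and Lee~\cite{bl} and Chung and Lee~\cite{cl} proved central limit theorems for linear statistics of \(P,\) and \cite{cl} identified the best test among them. Chen and Li~\cite{chenli} recently gave a criterion excluding all eigenvalue tests against a GOE null, after Gaussian noise is added. Access to the entries is a different matter: they can be transformed to lower the threshold (Perry et al.~\cite{pwbm}), and self-avoiding walks estimate the spike under two moments (Ding et al.~\cite{dhs}). For \(\alpha\in(2,4)\) the linear statistics appear useless at first, since they fluctuate on the scale \(n^{1-\alpha/4}\) (Benaych-Georges and Maltsev~\cite{bgm}) while \(\Theta\) moves them by \(O(1).\) Chan and Lee~\cite[Section 5.3]{chanlee} list the effect of a spike in this range as an open question for their model.

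\subsection{Results}

Let \(T_k(2\cos\varphi)=2\cos k\varphi.\) For \(f\in C_c^\infty(\R),\) write \(f=\hat f_0+\sum_{k\geq1}\hat f_kT_k\) on \([-2,2],\) and put
\[\Delta_f(\theta)=\begin{cases}\sum_{k\geq1}\hat f_k\theta^k,&|\theta|\leq1,\\ f(\theta+\theta^{-1})-\sum_{k\geq0}\hat f_k\theta^{-k},&|\theta|\geq1.\end{cases}\]
Let \(\mathbb K=\{1,3,4,5,\dots\},\) \(\kappa_1=1,\) and \(\kappa_k=2k\) for \(k\geq3.\) The first result says that the odd part of the spectrum is unaffected by heavy tails.

\begin{theorem}\label{th1}
Assume only (\ref{basic}). Let \(\theta_j\in\R,\) and let the \(v_j\) be deterministic and orthonormal. For every odd \(f\in C_c^\infty(\R),\)
\[\tr f(P)\Rightarrow N\Big(\sum_j\Delta_f(\theta_j),\ \sum_{k\ \mathrm{odd}}\kappa_k\hat f_k^2\Big).\]
If moreover \(f=0\) on \([-2,2],\) then
\begin{equation}\label{unpaired}
\sum_{1\leq i\leq n}f(\lambda_i(P))\xrightarrow{p}\sum_{j:\,|\theta_j|>1}f(\theta_j+\theta_j^{-1}).
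\end{equation}
\end{theorem}

Heuristically, an off-diagonal entry of size \(\zeta\) is a perturbation with eigenvalues \(\pm\zeta.\) For \(\alpha<4\) about \(n^{2-\alpha/2}\) of these are supercritical, but their outliers come in opposite pairs. By (\ref{unpaired}) the pairs cancel up to a total error \(o(1),\) and what remains is the light-tailed outlier. In particular, a single \(\theta>1\) can be estimated consistently from the eigenvalues, whether or not \(v\) is localized.

The next two results concern arbitrary functions of the eigenvalues. Let \(\mu_\Theta\) be the law of \((\lambda_1(P),\dots,\lambda_n(P)),\) and \(\mu_0\) this law for \(\Theta=0.\) Some regularity is needed to compare them, because for integer entries \(\sqrt n\tr P\) modulo \(1\) already reveals a spike. We assume:
\begin{itemize}
\item[(A)] \(a_{11}\) satisfies (\ref{basic}), \(\E|a_{11}|^{2+\epsilon}<\infty\) for some \(\epsilon\in(0,2),\) and \(a_{11}\) has a smooth density \(p>0\) with \(\sup|p^{(l)}|/p<\infty\) for all \(l\) and \(\lim_{x\to\infty}x^5p(x)=2c\in(0,\infty].\)
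\end{itemize}
A regularly varying density with tail index \(\alpha\in(2,4)\) has \(c=\infty,\) while \(c<\infty\) gives the tail \(x^4\Pp(|a_{11}|>x)\to c\) of \cite{source}. The normalized Student laws with \(\alpha\in(2,4]\) degrees of freedom satisfy (A). Call \(\Theta\) \textit{admissible} if all \(|\theta_j|<1\) and one of the following holds:
\begin{itemize}
\item[(U)] the \(v_j\) are uniform on \(\mathbb S^{n-1},\) independent of each other and of \(A;\)
\item[(L)] the \(v_j\) are fixed orthonormal vectors of some \(\R^{n_0},\) completed with zeros.
\end{itemize}
Write \(b(\Theta)=(\sum_j\theta_j^k)_{k\in\mathbb K}\) for the power sums.

\begin{theorem}\label{th2}
Assume (A) with \(c=\infty,\) and let \(\Theta\) be admissible. Take an odd \(f_\Theta\in C_c^\infty(\R)\) with
\[f_\Theta(x)=\sum_j\Big(\frac{\theta_jx}{2}+\frac14\log\frac{1+\theta_jx+\theta_j^2}{1-\theta_jx+\theta_j^2}\Big),\quad |x|\leq2,\]
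and let \(\Sigma^2=\sum_{k\ \mathrm{odd}}b(\Theta)_k^2/\kappa_k.\) Then, in \(\mu_0\)-probability,
\[\log\frac{d\mu_\Theta}{d\mu_0}(\lambda)=\sum_{1\leq i\leq n}f_\Theta(\lambda_i)-\frac{\Sigma^2}{2}+o(1).\]
The two laws are mutually contiguous, and \(d_{TV}(\mu_\Theta,\mu_0)\to\Pp(|N(0,1)|\leq\Sigma/2).\)
\end{theorem}

In rank one, \(\Sigma^2=\frac{\theta^2}{2}+\frac14\log\frac{1+\theta^2}{1-\theta^2},\) independently of \(\alpha.\) For \(\Theta=\theta(v_1v_1^T-v_2v_2^T)\) we get \(\Sigma=0,\) so no function of the eigenvalues asymptotically beats a coin toss.

In the edge case, finitely many entries of \(H\) exceed any given size, and they hide the even power sums only partly. Let \(\xi=(\xi_k)_{k\in\mathbb K}\) have independent coordinates \(\xi_k\sim N(0,\kappa_k).\) Let \(\Pi\) be an independent Poisson process on \(\R\setminus\{0\}\) with intensity \(\pi(d\zeta)=c|\zeta|^{-5}d\zeta.\) Define \(Y=(Y_k)_{k\in\mathbb K}\) by
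\begin{equation}\label{Ydef}
Y_k=\xi_k\quad(k\text{ odd}),\qquad Y_k=\xi_k+2\int_{|\zeta|<1}\zeta^k\,(\Pi-\pi)(d\zeta)\quad(k\geq4\text{ even}).
\end{equation}

\begin{theorem}\label{th3}
Assume (A) with \(c<\infty,\) and let \(\Theta\) be admissible. The law of \(Y+b(\Theta)\) has a positive density \(L_\Theta\) with respect to the law of \(Y,\) and under \(\mu_0,\)
\[\frac{d\mu_\Theta}{d\mu_0}\Rightarrow L_\Theta(Y),\]
jointly for finitely many \(\Theta.\) The laws \(\mu_\Theta,\mu_0\) are mutually contiguous, and \(d_{TV}(\mu_\Theta,\mu_0)\to d_{TV}(Y+b(\Theta),Y).\)
\end{theorem}

Thus the pair \(\pm\theta,\) \(\theta\neq0,\) leaves a trace at \(\alpha=4.\) In both theorems the limit is the same under (U) and (L).

\begin{corollary}\label{cor}
Assume (A), and let \(\Theta=\theta vv^T,\) \(\theta\in\R,\) with \(v\) as in (U) or (L). If \(|\theta|<1,\) then \(\mu_\Theta,\mu_0\) are mutually contiguous. If \(|\theta|\geq1,\) then \(d_{TV}(\mu_\Theta,\mu_0)\to1.\)
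\end{corollary}

Theorems~\ref{th2} and \ref{th3} do not cover deterministic delocalized vectors, and nothing is claimed for infinite variance.

The main observation behind these two theorems is the following. After a slight Gaussian smoothing, the gradient of \textit{any} bounded function of the spectrum has the form \(\phi(M),\) and orthogonal invariance bounds the difference quotients of \(\phi.\) Such a function therefore cannot tell apart two small displacements of the matrix that move the eigenvalues in the same way on a coarse scale. Growing a subcritical spike is one such displacement. Another moves only entries of \(A\) of bounded size, and its effect is computed by integration by parts. It follows that \(\Theta\) acts on every spectral function as a translation of the cycle sums of \(H.\) Applied to a single large entry of the noise, this also shows which translations the spectrum cannot see.

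Section~\ref{s2} compares traces with cycle sums and proves Theorem~\ref{th1}. Section~\ref{s3} establishes the translation property, and Sections~\ref{s4} and \ref{s5} deduce Theorems~\ref{th2} and \ref{th3}. For a matrix \(X,\) \(\|X\|\) is the operator norm, \(|X|\) the Hilbert--Schmidt norm, and \(\|X\|_*^2=\frac1n\E|X|^2.\) We write \(G_M(z)=(M-z)^{-1}\) and \(m_M=\frac1n\tr G_M.\) Constants \(C\) do not depend on \(n\) and may change from line to line.

\section{Traces and Cycle Sums}\label{s2}

Let \(N_0=I.\) For \(k\geq1,\) let \((N_k)_{ij}\) be the sum of \(h_{i_0i_1}\cdots h_{i_{k-1}i_k}\) over pairwise distinct \(i_0=i,i_1,\dots,i_k=j.\) The cycle sums are
\[Z_1=\tr H,\qquad Z_k=\tr(HN_{k-1})\quad(k\geq3),\qquad Z=(Z_k)_{k\in\mathbb K}.\]
Distinct sets of edges give orthogonal monomials. Hence \(\|N_k\|_*\leq1,\) and the \(Z_k\) are orthogonal with \(\E Z_k^2\leq\kappa_k.\) For the same reason, if the entries \(a_e\) are replaced by centered \(a_e',\) the pairs \((a_e,a_e')\) being independent with bounded variances, then
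\begin{equation}\label{stab}
\E|Z_k-Z_k'|^2\leq C(k)\max_e\E|a_e-a'_e|^2.
\end{equation}
For bounded entries, \(Z\Rightarrow\xi\) is the classical moment computation for cycle sums of Aizenman et al.~\cite{alr}, and (\ref{stab}) extends it to (\ref{basic}).

Let \(\Pi_n=\sum_{i<j}\delta_{h_{ij}},\) regarded as a measure on \(\R\setminus\{0\}\) with the vague topology. If \(x^4\Pp(|a_{11}|>x)\to c\in(0,\infty),\) then
\begin{equation}\label{joint}
(Z,\Pi_n)\Rightarrow(\xi,\Pi).
\end{equation}
To see the independence, resample each \(h_{ij}\) with \(|h_{ij}|>x\) conditionally on \(|h_{ij}|\leq x.\) The new matrix is independent of \(\Pi_n\) restricted to \(\{|\zeta|>x\},\) and its cycle sums differ from \(Z\) by \(o(1),\) by (\ref{stab}).

Let \(\rho\) be the semicircle law and \(U_{k}=T_{k+1}'/(k+1)\) its orthonormal polynomials. For \(z\notin\R,\) put \(\eta=\min(|\im z|,1),\) and let \(g=g(z)\) solve \(g+g^{-1}=z,\) \(|g|<1.\) Then \(1-|g|\geq\eta/C,\) \(|\im g^{-1}|\geq\eta,\) and
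\[\int\frac{U_k(x)\rho(dx)}{x-z}=-g^{k+1},\qquad \int\frac{\nu_\theta(dx)}{x-z}=-\frac{g}{1-\theta g},\qquad \nu_\theta:=\frac{\rho(dx)}{1-\theta x+\theta^2}+(1-\theta^{-2})_+\delta_{\theta+\theta^{-1}}.\]
Since \((1-\theta x+\theta^2)^{-1}=\sum_k\theta^kU_k(x)\) for \(|\theta|<1\) and \(|x|\le2,\) one checks that
\begin{equation}\label{Delta}
\Delta_f(\theta)=\int_0^\theta\nu_s(f')\,ds.
\end{equation}
We also use the Helffer--Sj\"ostrand formula. For \(f\in C_c^\infty\) and \(K\in\mathbb N,\) there is a complex measure \(\Lambda_f\) on a bounded part of \(\mathbb C\setminus\R\) such that
\begin{equation}\label{HS}
f(x)=\int\frac{\Lambda_f(dz)}{x-z},\qquad\int\eta^{-K}|\Lambda_f|(dz)\leq C\|f\|_{C^{K+1}},
\end{equation}
where \(C\) depends on \(K\) and the support of \(f.\)

\subsection{Self-Avoiding Paths}

In the next lemma the law of the entries may depend on \(n,\) and the diagonal entries of \(A\) may have a different symmetric law, with variance at most \(2.\) Put
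\[\varepsilon_n^2=n^{-1/2}+\E[a_{12}^2\one_{|a_{12}|>n^{1/4}}].\]

\begin{lemma}\label{paths}
For \(f\in C_c^\infty,\) deterministic unit vectors \(x,y,\) and \(\Theta\) as in Theorem~\ref{th1},
\begin{align}
\Big\|f(H)-\sum_{k\geq0}\rho(fU_k)N_k\Big\|_*&\leq C\varepsilon_n\|f\|_{C^4},\label{p1}\\
\|x^TG_H(z)y+g\,x^Ty\|_{L^2}&\leq C\varepsilon_n\eta^{-3},\label{p2}\\
\|v_j^Tf(H+\Theta)v_j-\nu_{\theta_j}(f)\|_{L^2}&\leq C\varepsilon_n\|f\|_{C^6}.\label{p3}
\end{align}
The constants depend only on the support of \(f\) and on bounds for the rank and the norm of \(\Theta.\)
\end{lemma}

\begin{proof}
Suppose first \(|a_{12}|\leq2n^{1/4},\) and write \(HN_k=N_{k+1}+N_{k-1}+\mathcal R_k\) with \(N_{-1}=0.\) The entry \((HN_k)_{ij}\) is a sum over self-avoiding paths \((i_0,\dots,i_k=j),\) with an extra factor \(h_{ii_0}.\) Sort these paths by the position of \(i.\)
\begin{itemize}
\item Those avoiding \(i\) give \(N_{k+1}.\)
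\item Those with \(i=i_0\) give a matrix with \(\|\cdot\|_*^2\leq2/n.\)
\item Those with \(i=i_1\) give the paths of \((N_{k-1})_{ij},\) each multiplied by the sum of \(h_{il}^2\) over \(l\) off the path. This factor is independent of the weight of the path and of all signs, and its \(L^2\) distance from \(1\) is at most \(2n^{-1/4}+k/n.\)
\item Those with \(i=i_l,\) \(l\geq2,\) give products of \(k+1\) distinct edges on \(k+1\) vertices. For given \(i,j\) each product occurs twice, so this part has \(\|\cdot\|_*^2\leq2k/n.\)
\end{itemize}
Thus \(\|\mathcal R_k\|_*\leq C(k+1)n^{-1/4}.\) From \(zg=1+g^2\) we get \((H-z)\sum_kg^{k+1}N_k=-I+\sum_kg^{k+1}\mathcal R_k,\) whence
\begin{equation}\label{res}
\Big\|G_H(z)+\sum_{k\geq0}g^{k+1}N_k\Big\|_*\leq C\varepsilon_n\eta^{-3}.
\end{equation}
In general we may assume \(\varepsilon_n^2\leq1/2.\) Truncate the off-diagonal entries of \(A\) at \(n^{1/4}\) and renormalize their variance. This changes \(H,\) \(G_H\) and \(N_k\) by at most \(C\varepsilon_n,\) \(C\varepsilon_n\eta^{-2}\) and \(C\varepsilon_n\sqrt k\) in \(\|\cdot\|_*,\) so (\ref{res}) persists. Together with (\ref{HS}) it gives (\ref{p1}).

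The law of the matrix \(X\) inside the norm in (\ref{res}) is invariant under conjugation by signed permutations, so \(\E[X^*X]=\|X\|_*^2I.\) Also \(\E|x^TN_ky|^2\leq2/n\) for \(k\geq1.\) This proves (\ref{p2}).

Finally, let \(\Gamma=(v_i^TG_Hv_j),\) \(\Gamma'=(v_i^TG_{H+\Theta}v_j),\) and \(\Theta_0=\operatorname{diag}(\theta_j).\) The resolvent identity \(\Gamma'=\Gamma-\Gamma'\Theta_0\Gamma\) can be rewritten as
\[\Gamma'+g(I-g\Theta_0)^{-1}=(I-\Gamma'\Theta_0)(\Gamma+gI)(I-g\Theta_0)^{-1}.\]
For bounded \(z\) the right side is \(O(\varepsilon_n\eta^{-5})\) in \(L^2,\) and (\ref{HS}) gives (\ref{p3}).
\end{proof}

\subsection{Linear Statistics of the Noise}

Approximating cycle sums by Chebyshev statistics is familiar for light tails (see Banerjee and Ma~\cite{bm}). Part (i) below shows that two moments suffice for odd functions. Put \(D_f(\zeta)=\Delta_f(\zeta)+\Delta_f(-\zeta).\)

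\begin{lemma}\label{linear}
Assume (\ref{basic}), and let \(f\in C_c^\infty.\)

(i) If \(f\) is odd, then \(\tr f(H)-\sum_{k\in\mathbb K}\hat f_kZ_k\to0\) in \(L^2.\)

(ii) If \(\sup_xx^4\Pp(|a_{11}|>x)<\infty\) and \(\hat f_2=0,\) then
\[\operatorname{Var}\Big(\tr f(H)-\sum_{k\in\mathbb K}\hat f_kZ_k-\sum_{i<j}D_f(h_{ij})\Big)\to0.\]
\end{lemma}

\begin{proof}
Let \(R=\sum_{k\in\mathbb K}k\hat f_kN_{k-1}.\) The entry \(R_{ij}\) does not depend on \(h_{ij}.\) The part of \(\sum_k\hat f_kZ_k\) that contains \(h_{ij}\) is \(2h_{ij}R_{ij}\) for \(i\neq j,\) and \(h_{ii}R_{ii}\) for \(i=j.\) Let \(K_{ij}\) be the expectation of \(f'(H)_{ij}\) over \(h_{ij}\) alone. By (\ref{p1}) and Jensen's inequality,
\begin{equation}\label{KR}
\|K-R\|_*\to0.
\end{equation}

Fix \(i\neq j,\) and let \(H_\zeta\) be \(H\) with \(h_{ij}=h_{ji}\) set to \(\zeta.\) Split \(\tr f(H_\zeta)-\tr f(H_0)\) into its odd and even parts \(\varphi^{\rm o}_{ij}(\zeta)\) and \(\varphi^{\rm e}_{ij}(\zeta).\) Their derivatives are \(f'(H_\zeta)_{ij}+f'(H_{-\zeta})_{ij}\) and \(f'(H_\zeta)_{ij}-f'(H_{-\zeta})_{ij},\) respectively.

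By Schur's formula, the \(\{i,j\}\) block of \(G_{H_\zeta}(z)\) is \((S+\zeta J)^{-1},\) where \(J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)\) and \(S\) does not depend on \(\zeta.\) This block has norm at most \(1/\eta.\) The entry \(-S_{12}\) is the resolvent of the minor evaluated between two independent rows, so \(\E|S_{12}|^2\leq1/(n\eta^2).\) Let \(\tilde S=S-2S_{12}J,\) the conjugate of \(S\) by \(\operatorname{diag}(1,-1).\) Then
\[G_{H_\zeta}(z)_{ij}+G_{H_{-\zeta}}(z)_{ij}=\big[(S+\zeta J)^{-1}-(\tilde S+\zeta J)^{-1}\big]_{12}=-2S_{12}\big[(S+\zeta J)^{-1}J(\tilde S+\zeta J)^{-1}\big]_{12}.\]
This expression and its \(\zeta\)-derivative are at most \(4|S_{12}|\eta^{-3}\) in modulus, however large \(\zeta\) is. By (\ref{HS}),
\[|(\varphi_{ij}^{\rm o})'(\zeta)-(\varphi_{ij}^{\rm o})'(0)|\leq\Gamma\min(|\zeta|,1),\]
where \(\Gamma\) is independent of \(h_{ij}\) and \(\E\Gamma^2\leq C/n.\) The mean of \((\varphi_{ij}^{\rm o})'(h_{ij})\) over \(h_{ij}\) is \(2K_{ij},\) so
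\[|\varphi_{ij}^{\rm o}(h_{ij})-2h_{ij}K_{ij}|\leq\Gamma|h_{ij}|\big(\min(|h_{ij}|,1)+n^{-1/2}\big).\]
Since \(\E[a_{11}^2\min(a_{11}^2/n,1)]\to0,\) this and (\ref{KR}) give
\begin{equation}\label{oddpart}
\sum_{i<j}\E|\varphi_{ij}^{\rm o}(h_{ij})-2h_{ij}R_{ij}|^2\to0.
\end{equation}
For \(i=j,\) the derivative of \(\varphi_{ii}(\zeta)=\tr f(H_\zeta)-\tr f(H_0)\) is \(f'(H_\zeta)_{ii},\) which is bounded and Lipschitz in \(\zeta.\) In the same way,
\begin{equation}\label{diagpart}
\sum_i\E|\varphi_{ii}(h_{ii})-h_{ii}R_{ii}|^2\to0.
\end{equation}

The difference in (i) changes sign with \(H,\) so it is centered conditionally on \((|h_{ij}|).\) The Efron--Stein inequality for the signs bounds its second moment by the sum of the left sides of (\ref{oddpart}) and (\ref{diagpart}). This proves (i).

For (ii), apply Efron--Stein to the entries themselves. It remains to control \(\varphi^{\rm e}_{ij}-D_f.\) Let \(\Phi(S,\zeta)=[(S+\zeta J)^{-1}-(S-\zeta J)^{-1}]_{12}\) and \(S_0=-g^{-1}I.\) The resolvent identity gives
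\[|\Phi(S,\zeta)-\Phi(S_0,\zeta)|\leq C\eta^{-3}\min(|\zeta|,1)\min(\|S-S_0\|,1).\]
For bounded \(z,\) the last minimum is at most \(C\|S^{-1}+gI\|.\) This is \(O(n^{-1/4}\eta^{-3})\) in \(L^2,\) by (\ref{p2}) and \(\|G_H-G_{H_0}\|\leq|h_{ij}|\eta^{-2}.\) Moreover, \(\Phi(S_0,\zeta)=-2\zeta g^2/(1-\zeta^2g^2)\) is the Stieltjes transform of \(\nu_\zeta-\nu_{-\zeta}.\) Thus (\ref{Delta}) and (\ref{HS}) yield
\[\sum_{i<j}\E|\varphi_{ij}^{\rm e}(h_{ij})-D_f(h_{ij})|^2\leq Cn^{3/2}\E\min(h_{12}^4,h_{12}^2)\leq Cn^{-1/2}\log n.\qedhere\]
\end{proof}

\subsection{The Unpaired Outlier}

By (\ref{p3}) and (\ref{Delta}), in \(L^2,\)
\[\tr f(P)-\tr f(H)=\int_0^1\sum_j\theta_jv_j^Tf'(H+s\Theta)v_j\,ds\to\sum_j\Delta_f(\theta_j),\]
uniformly in the choice of the \(v_j.\) With Lemma~\ref{linear}(i) and \(Z\Rightarrow\xi,\) this proves Theorem~\ref{th1}.

The second half of Corollary~\ref{cor} follows as well. For \(|\theta|>1,\) use (\ref{unpaired}). For \(|\theta|=1,\) take an odd \(f\) equal to \(\sum_{k\leq K,\,k\text{ odd}}\theta^kT_k/\kappa_k\) on \([-2,2].\) The limiting shift and variance of \(\tr f\) both equal \(\sum_{k\leq K,\,k\text{ odd}}1/\kappa_k,\) which tends to infinity with \(K.\) The first half of the corollary is contained in Theorems~\ref{th2} and \ref{th3}.

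\section{Arbitrary Functions of the Spectrum}\label{s3}

Assume (A) from now on. When \(c=\infty,\) the arguments \(\Pi_n\) and \(\Pi\) are to be omitted. Let \(\mathcal H\) be the Cameron--Martin space of \(\xi,\) with \(\langle w,w'\rangle=\sum_{k\in\mathbb K}w_kw'_k/\kappa_k.\) For \(w\in\mathcal H,\) the law of \(\xi+w\) has density
\[\mathcal E(w)=\exp\big(\langle w,\xi\rangle-\langle w,w\rangle/2\big)\]
with respect to the law of \(\xi.\)

For uniformly bounded random variables \(\Phi_n\) and a bounded measurable \(\bar\Phi,\) write \(\Phi_n\rightharpoonup\bar\Phi(\xi,\Pi)\) if
\[\E[\Phi_n\Psi(Z,\Pi_n)]\to\E[\bar\Phi(\xi,\Pi)\Psi(\xi,\Pi)]\]
for all bounded continuous \(\Psi.\) Every uniformly bounded sequence has such a subsequence: take a weak limit of \((\Phi_n,Z,\Pi_n),\) and then a conditional expectation. A \textit{spectral function} is a measurable function \(F=F_n\) of the eigenvalues of a symmetric matrix, with \(|F|\leq1.\) The goal of this section is the following.

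\begin{proposition}\label{shift}
Let \(F\) be a spectral function with \(F(H)\rightharpoonup\bar F(\xi,\Pi)\) along a subsequence. Along the same subsequence, for every admissible \(\Theta,\)
\[F(H+\Theta)\rightharpoonup\bar F(\xi+b(\Theta),\Pi).\]
\end{proposition}

For uniform \(v,\) the map \(M\mapsto\E F(M+\theta vv^T)\) is again a spectral function. By induction on the rank, we may therefore assume \(\Theta=\theta vv^T\) in case (U).

Subsection~\ref{3.1} smooths \(F,\) and subsection~\ref{3.2} shows that its derivative in a direction depends only on a coarse profile of that direction. Subsections~\ref{3.3} and \ref{3.4} compute two profiles, and subsection~\ref{3.5} concludes.

\subsection{A Gaussian Component}\label{3.1}

We use the reverse heat flow of Erd\H os et al.~\cite{eprsy}. Fix a small \(\delta>0\) and an integer \(l_0>2/\delta.\) For small \(u>0,\)
\[p_u=\sum_{l\leq l_0}\frac{(-u/2)^l}{l!}p^{(2l)}=(1+O(u))\,p\]
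is an even probability density. The \(u\)-derivative of \(p_u*N(0,u)\) has \(L^1\) norm \(O(u^{l_0}),\) so \(\|p_u*N(0,u)-p\|_{L^1}=O(u^{l_0+1}).\) Take \(u=2n^{-\delta}\) off the diagonal and \(u=4n^{-\delta}\) on it. This gives a coupling under which, with probability \(1-o(1),\)
\[H=\varsigma(\tilde H+\sqrt t\,W'),\qquad\tilde H=V+\sqrt t\,W,\qquad t=n^{-\delta}/\varsigma^2.\]
Here \(V,W,W'\) are independent, \(W,W'\) are GOE matrices with variances \((1+\delta_{ij})/n,\) and \(V\) has independent symmetric entries on and above the diagonal. The number \(\varsigma\to1\) is chosen so that \(\E\tilde H_{12}^2=1/n.\)

Put \(F_t(M)=\E F(\varsigma(M+\sqrt t\,W')).\) By (\ref{stab}), the cycle sums of \(H\) and \(\tilde H\) differ by \(o(1)\) in probability, and so do their point processes. \textit{For the rest of the section, \(H,a_{ij},N_k,Z,\Pi_n\) refer to \(\tilde H.\)} It suffices to show that
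\begin{equation}\label{goal}
F_t(H)\rightharpoonup\bar F(\xi,\Pi)\quad\Longrightarrow\quad F_t(H+\varsigma^{-1}\Theta)\rightharpoonup\bar F(\xi+b(\Theta),\Pi).
\end{equation}
The densities of \(a_{ij}\) and \(\sqrt nV_{ij}\) are even and equal to \((1+o(1))p(\varsigma x),\) uniformly in \(x.\) Hence their moments of order \(2+\epsilon\) are bounded, and Lemma~\ref{paths} applies to \(H\) and to \(V/\sqrt{1-t}\) with \(\varepsilon_n\leq Cn^{-\epsilon/8}.\)

The letters \(D,\gamma\) denote positive exponents that may change from line to line but depend only on \(\epsilon.\) Call a quantity \textit{small} if it is \(O(t^{-D}n^{-\gamma}).\) Finitely many such exponents occur, and \(\delta\) is chosen so that all small quantities tend to zero.

\subsection{Profiles}\label{3.2}

Fix \(s_1>1\) with \(s_1\|\Theta\|<1.\) Let \(M=H+s\Theta\) have eigenpairs \((\lambda_k,u_k).\) All estimates below are uniform in \(s\in[0,s_1].\) A random symmetric matrix \(X\) is said to have \textit{profile} \(\sigma\) if:
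\begin{itemize}
\item[(P1)] for all \(\chi\in C_c^\infty(-4,4),\) \(\ \E|\tr(X\chi(M))-\rho(\sigma\chi)|\leq Ct^{-D}n^{-\gamma}\|\chi\|_{C^6};\)
\item[(P2)] for all \(\varrho\in(0,1]\) and all random sets \(I\) of indices with \(\E|I|\leq\varrho n,\)
\[\E\Big[n\sum_{k\in I}(u_k^TXu_k)^2\Big]\leq Ct^{-D}(\varrho^\gamma+n^{-\gamma}).\]
\end{itemize}

\begin{lemma}\label{compare}
If \(X,X'\) have the same profile, then \(\E|\tr((X-X')\nabla F_t(M))|\) is small, uniformly in \(F.\)
\end{lemma}

\begin{proof}
In an orthonormal basis of the symmetric matrices, \(\sqrt t\,W'\) has independent \(N(0,2t/n)\) coordinates. Bessel's inequality for the Hermite polynomials of degrees one and two gives
\[|\nabla F_t|^2\leq\frac{n}{2t},\qquad|\nabla^2F_t|^2\leq\frac{n^2}{2t^2}.\]
We have \(\nabla F_t(OMO^T)=O\nabla F_t(M)O^T\) for orthogonal \(O.\) Hence \(\nabla F_t(M)=\sum_k\phi_ku_ku_k^T.\) Differentiating the same identity along a rotation of the plane of \(u_k,u_l\) shows that \(u_ku_l^T+u_lu_k^T\) is an eigenvector of the Hessian, with eigenvalue \((\phi_k-\phi_l)/(\lambda_k-\lambda_l)\) (the spectrum is almost surely simple). Therefore
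\begin{equation}\label{sob}
\sum_k\phi_k^2\leq\frac nt,\qquad\sum_{k<l}\Big(\frac{\phi_k-\phi_l}{\lambda_k-\lambda_l}\Big)^2\leq\frac{n^2}{t^2}.
\end{equation}

Let \(\ell\in(0,1/2).\) Take a partition of unity \((\chi_j)_{j\in\mathbb Z}\) with \(\chi_j\) supported in \(J_j=[(j-1)\ell,(j+1)\ell]\) and \(\|\chi_j\|_{C^6}\leq C\ell^{-6}.\) Call \(j\) good if \(|j|\ell\leq3\) and \(J_j\) contains \(n_j\geq n\ell^{3/2}\) eigenvalues. For good \(j,\) let \(\bar\phi_j\) be the average of \(\phi_k\) over \(\lambda_k\in J_j.\) By (\ref{sob}), \(|\bar\phi_j|\leq\ell^{-3/4}t^{-1/2},\) and
\[\sum_{j\text{ good}}\ \sum_{\lambda_k\in J_j}(\phi_k-\bar\phi_j)^2=\sum_{j\text{ good}}\frac1{n_j}\sum_{k<l:\ \lambda_k,\lambda_l\in J_j}(\phi_k-\phi_l)^2\leq\frac{Cn\ell^{1/2}}{t^2}.\]
Let \(I\) be the set of \(k\) with \(\lambda_k\in J_j\) for some \(j\) that is not good. By (\ref{p1}) and interlacing, the expected number of eigenvalues outside \([-5/2,5/2]\) is \(O(n\varepsilon_n).\) Thus \(\E|I|\leq Cn(\ell^{1/2}+\varepsilon_n).\)

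Put \(x_k=u_k^T(X-X')u_k.\) Inserting the partition of unity and using Cauchy--Schwarz,
\[\Big|\sum_k\phi_kx_k\Big|\leq\frac{1}{\ell^{3/4}t^{1/2}}\sum_{|j|\ell\leq3}|\tr((X-X')\chi_j(M))|+\frac{C\ell^{1/4}}{t}\Big(n\sum_kx_k^2\Big)^{1/2}+\Big(\frac nt\sum_{k\in I}x_k^2\Big)^{1/2}.\]
By (P1), the first term has expectation \(O(\ell^{-8}t^{-D}n^{-\gamma}).\) For \(\ell=n^{-\gamma/16}\) this is small, and so are the expectations of the other two terms, by (P2).
\end{proof}

\subsection{Moving the Small Entries}\label{3.3}

The profile of interest is
\[\sigma(x)=\sum_j\frac{\theta_j}{1-s\theta_jx+s^2\theta_j^2}=\sum_{k\geq0}\sigma_kU_k(x),\qquad\sigma_k=s^k\sum_j\theta_j^{k+1}.\]
Let \(\tau_0,\tau_2\) be even functions and \(\tau_1\) an odd function, bounded uniformly in \(n,\) with
\[\E\tau_0(a_{11})=\E[a_{12}\tau_1(a_{12})]=\E\tau_2(a_{12})=1.\]
With \(R=\sum_{k\geq2}\sigma_kN_k,\) define
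\begin{equation}\label{field}
X_{ii}=\sigma_0\tau_0(a_{ii}),\qquad X_{ij}=\frac{\sigma_1\tau_1(a_{ij})}{\sqrt n}+\tau_2(a_{ij})R_{ij}\quad(i\neq j).
\end{equation}

\begin{lemma}\label{stein}
The matrix \(X/n\) has profile \(\sigma,\) and \(\frac1n\tr(XN_k)-\sigma_k\to0\) in \(L^1\) for each fixed \(k.\)
\end{lemma}

\begin{proof}
Split \(\{1,\dots,n\}\) into \(m\leq n\) blocks of nearly equal sizes. The pairs \(\{i,j\},\) \(i\neq j,\) then fall into at most \(m^2\) classes, according to the blocks of \(i\) and \(j.\) For a random matrix \(B,\) let \(B^\circ_{ii}=0,\) and let \(B_{ij}^\circ\) be the expectation of \(B_{ij}\) over the entries of \(H\) in the class of \(\{i,j\}.\)

This operation is a contraction for \(\|\cdot\|_*,\) and \(N_0^\circ=N_1^\circ=0.\) For \(k\geq2,\) it only removes paths with an interior vertex in the block of \(i\) or of \(j,\) so \(\|N_k-N_k^\circ\|_*^2\leq Ck/m.\) With \(\varepsilon'=\varepsilon_n+m^{-1/2},\) (\ref{p1}) therefore gives
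\begin{equation}\label{circ}
\Big\|\chi(H)^\circ-\sum_{k\geq2}\rho(\chi U_k)N_k\Big\|_*\leq C\varepsilon'\|\chi\|_{C^4}.
\end{equation}
Extend \(\sigma\) from \([-2,2]\) to \(f\in C_c^\infty,\) using a fixed cutoff. Up to an error \(O(\varepsilon')\) in \(\|\cdot\|_*,\) we have \(X=f(H)+X^0+X^1+X^2,\) where \(X^0\) is diagonal, \(X^1\) and \(X^2\) have zero diagonal, and
\[X^0_{ii}=\sigma_0(\tau_0(a_{ii})-1),\qquad X^1_{ij}=\sigma_1\frac{\tau_1(a_{ij})-a_{ij}}{\sqrt n},\qquad X^2_{ij}=(\tau_2(a_{ij})-1)f(H)^\circ_{ij}.\]
All these matrices are bounded in \(\|\cdot\|_*.\)

Begin with (P1). Since \(|\chi(M)-\chi(H)|\leq\|\chi'\|_\infty|s\Theta|,\) we may replace \(M\) by \(H.\) By (\ref{p1}), \(\frac1n\tr(f\chi)(H)\) is within \(C\varepsilon_n\|\chi\|_{C^4}\) of \(\rho(\sigma\chi)\) in \(L^1.\) In the other three terms, replace \(\chi(H)\) by \(\rho(\chi)I+\rho(\chi U_1)N_1+\chi(H)^\circ,\) using (\ref{p1}) and (\ref{circ}).

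The quantities \(\frac1n\tr X^0\) and \(\frac1n\tr(X^1N_1)\) are averages of i.i.d.\ centered variables, and truncation shows they are \(O(\varepsilon_n)\) in \(L^1.\) What is left is
\[\tfrac1n\tr(X^1\chi(H)^\circ),\qquad\tfrac1n\rho(\chi U_1)\tr(X^2N_1),\qquad\tfrac1n\tr(X^2\chi(H)^\circ).\]
Restrict one of these sums to a class, and condition on the entries outside it. The summands are then independent and centered (in the middle sum, because \(\tau_2\) is even). Within a class, every row of \(f(H)^\circ\) has Euclidean norm at most \(\|f\|_\infty,\) so the conditional variance is \(O(\|\chi\|_\infty^2/n).\) The total error is thus \(O((\varepsilon'+m^2n^{-1/2})\|\chi\|_{C^4}),\) and \(m=\lceil n^{1/10}\rceil\) gives (P1). Taking \(\chi=U_k\) on \([-2,2]\) and using (\ref{p1}) gives the last claim of the lemma.

For (P2), note that a symmetric matrix \(B\) with independent centered entries \(|B_{ij}|\leq\beta_{ij}\) satisfies \(\E\tr B^4\leq2\sum_i(\sum_j\beta_{ij}^2)^2.\) This is \(O(n)\) for the \(\tau_1\) part of \(X^1\) and, conditionally, for each class of \(X^2.\) The matrices \(f(H)\) and \(X^0\) have bounded norms, and by (\ref{p1}) \(N_1\) is within \(O(\varepsilon_n)\) of a matrix of bounded norm. Hence \(X=X'+X''\) with \(\E\tr(X')^4\leq Cm^8n\) and \(\|X''\|_*\leq C\varepsilon'.\) Consequently,
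\[\frac1n\E\sum_{k\in I}(u_k^TXu_k)^2\leq\frac2n\E\big(|I|\tr(X')^4\big)^{1/2}+2\|X''\|_*^2\leq C(m^4\varrho^{1/2}+\varepsilon_n^2+m^{-1}).\]
Now take \(m=\lceil\min(\varrho^{-1},n)^{1/10}\rceil.\)
\end{proof}

\subsection{Growing the Perturbation}\label{3.4}

The next task is to show that \(\Theta\) has the same profile. This requires the \(v_j\) to be spread over the eigenvectors of \(M,\) including those of the outliers. The first step is a statement about an arbitrary matrix plus a small GOE. Its proof uses random characteristics, as in von Soosten and Warzel~\cite{vsw}.

\begin{lemma}\label{flow}
Let \(M_0\) be deterministic and symmetric with \(\|M_0\|\leq n^2,\) let \(x\) be a unit vector, and let \((\lambda_k,u_k)\) be the eigenpairs of \(M_0+\sqrt t\,W.\) For large \(n,\) with probability at least \(1-n^{-10},\) there are points \(\omega_k\) with \(d_k=\im\omega_k\) such that
\begin{equation}\label{f1}
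\frac{1}{C\sqrt n}\leq d_k\leq1,\qquad t\im m_{M_0}(\omega_k)\leq Cd_k,\qquad(x^Tu_k)^2\leq\frac{C}{nd_k}\im x^TG_{M_0}(\omega_k)x,
\end{equation}
\begin{equation}\label{f2}
\sum_{k:\ |\omega-\omega_k|\leq d_k/2}\frac1{nd_k^2}\leq\frac Ct\qquad\text{for all }\omega.
\end{equation}
\end{lemma}

\begin{proof}
Let \(M_r=M_0+B_r,\) \(0\leq r\leq t,\) where \(B\) is the matrix Brownian motion with \(B_t=\sqrt t\,W.\) Write \(G_r,m_r\) for \(G_{M_r},m_{M_r}.\) For \(|\omega|\leq n^3\) with \(\im\omega>n^{-3},\) solve \(\dot z_r=-m_r(z_r),\) \(z_0=\omega,\) until \(r=t\) or \(y_r:=\im z_r\) reaches \(n^{-3}.\) It\^o's formula gives
\[d\,G_r(z_r)=-G_r\,dB_r\,G_r+n^{-1}G_r^3\,dr.\]
Because \(dy_r=-\im m_r(z_r)\,dr,\) the process \(m_r(z_r)\) has quadratic variation at most \((ny_r)^{-2}\) and total drift at most \((ny_r)^{-1}.\) For \(q_r=\im x^TG_r(z_r)x,\) the corresponding rates are at most \(2q_r^2/(ny_r^2)\) and \(q_r/(ny_r^2).\)

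Apply the exponential martingale inequality, stopping the first process at the dyadic levels of \(y_r\) and the second when it doubles. Outside an event of probability \(O(e^{-t^{-1/4}}),\) for all \(r,\)
\begin{equation}\label{good}
|m_r(z_r)-m_0(\omega)|\leq\frac{t^{-1/2}}{ny_r},\qquad\text{and}\qquad q_r\leq2q_0\ \text{ whenever }\ \int_0^r\frac{dr'}{ny_{r'}^2}\leq t^{1/2}.
\end{equation}
By Fubini's theorem, with probability at least \(1-n^{-10},\) the set of \(\omega\) violating (\ref{good}) has area at most \(n^{-10},\) and \(\|M_t\|\leq2n^2.\) Work on this event.

Let \(\Lambda(z)=\im z+t\im m_t(z).\) Let \(\eta_k\) be the smallest \(\eta\geq n^{-2}\) with \(n\eta\Lambda(\lambda_k+i\eta)\geq1,\) and put \(\Lambda_k=\Lambda(\lambda_k+i\eta_k).\) Clearly \(\eta_k\leq n^{-1/2}.\)

The backward flow \(\psi:z_t\mapsto z_0\) is holomorphic and injective on the upper half-plane. It satisfies \(|z_0-z_t|\leq t/y_t\) and \(y_0^2\leq y_t^2+2t.\) Also \(|\psi'|\geq y_t/y_0,\) since \(|m_r'(z_r)|\leq-\dot y_r/y_r.\) Hence the image of the disc with center \(\lambda_k+i\eta_k\) and radius \(\eta_k/2\) lies in \(\{|\omega|\leq n^3,\ \im\omega\leq1\}\) and has area at least \(n^{-9}.\) Choose \(z^k\) in this disc so that \(\omega_k=\psi(z^k)\) satisfies (\ref{good}).

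Along its trajectory, \(t|m_r(z_r)-m_0(\omega_k)|\leq2\sqrt t\,\Lambda_k.\) Harnack's inequality gives \(\Lambda(z^k)\asymp\Lambda_k,\) and so
\begin{equation}\label{traj}
z^k=\omega_k-tm_0(\omega_k)+O(\sqrt t\,\Lambda_k),\qquad y_r\asymp\eta_k+\frac{t-r}{t}\Lambda_k,\qquad d_k\asymp\Lambda_k.
\end{equation}
As \(\Lambda_k^2\geq\eta_k\Lambda_k\geq1/n,\) the first two claims of (\ref{f1}) follow. Since \(\Lambda_k\leq C,\) we have \(\eta_k>n^{-2},\) and thus \(n\eta_k\Lambda_k=1.\) By (\ref{traj}), \(\int_0^tdr/(ny_r^2)\leq Ct,\) so \(q_t\leq2q_0.\) The third claim now follows from
\[(x^Tu_k)^2\leq\eta_k\im x^TG_t(\lambda_k+i\eta_k)x\leq C\eta_kq_t.\]

For (\ref{f2}), let \(d=\im\omega.\) Each \(k\) in the sum has \(d_k\asymp d\) and \(|m_0(\omega)-m_0(\omega_k)|\leq\im m_0(\omega_k)\leq Cd/t.\) By (\ref{traj}), all these \(\lambda_k\) lie within \(Cd\) of \(\omega-tm_0(\omega).\) Each of them has at most \(2n\eta_k\im m_t(\lambda_k+i\eta_k)\leq2/t\) eigenvalues within distance \(\eta_k\asymp1/(nd).\) Their number is therefore at most \(Cnd^2/t.\)
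\end{proof}

\begin{lemma}\label{spike}
There is an event \(\mathcal A,\) not depending on \(s,\) such that \(\Pp(\mathcal A^c)\) is small and \(\one_{\mathcal A}\Theta\) has profile \(\sigma.\)
\end{lemma}

\begin{proof}
Once \(\Pp(\mathcal A^c)\) is small, (P1) follows from (\ref{p3}). The event \(\mathcal A\) will depend only on \(V\) and \(\Theta;\) it consists of all the bounds below that are said to fail with small probability. The first of these is \(\tr V^2\leq2n.\) For (P2), condition on \(V,\Theta\) and apply Lemma~\ref{flow} with \(M_0=V+s\Theta\) and \(x=v_j.\) Its exceptional event contributes \(O(n^{-9})\) to (P2).

Let \(V_0=V\) in case (U). In case (L), let \(V_0\) be the minor of \(V\) without the first \(n_0\) rows and columns. Put \(m=\frac1n\tr G_{V_0},\) and
\[\Omega_K=\{\omega=E+i\eta:\ \eta\geq1/(K\sqrt n),\ \ t\im m(\omega)\leq K\eta\}.\]
If \(\omega\in\Omega_K,\) then the vertical ray above \(\omega\) lies in \(\Omega_K,\) and the disc of radius \(\eta/2\) around \(\omega\) lies in \(\Omega_{4K}.\) Interlacing gives \(|m-m_{M_0}|\leq C/(n\eta),\) so all \(\omega_k\) belong to \(\Omega_K\) for a constant \(K.\)

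We claim that outside an event of small probability,
\begin{equation}\label{unif}
\sup_{\Omega_K}|m+g|=o(1).
\end{equation}
For \(\eta\geq t^2\) and \(|\omega|\leq t^{-2},\) apply (\ref{p2}) to \(V/\sqrt{1-t}\) on a net of size \(t^{-D},\) and use the uniform continuity of \(g\) on the upper half-plane. For \(\eta\geq t^2\) and \(|\omega|\geq t^{-2},\) both functions are \(O(t^2),\) because \(\tr V^2\leq2n.\) Finally, \(|m'|\leq K/t\) on \(\Omega_K,\) so raising \(\eta<t^2\) to \(t^2\) changes \(m\) by at most \(Kt.\) This proves (\ref{unif}).

\underline{Case (U).} Write \(v\) as a normalized Gaussian vector in the eigenbasis of \(V.\) Bernstein's inequality and a net show that, outside an event of probability \(O(n^{-10}),\) all its squared coordinates are at most \(1/(nt),\) and
\[|v^TG_V(\omega)v-m(\omega)|\leq\frac1t\Big(\frac{\im m(\omega)}{n\eta}\Big)^{1/2}+\frac1n\qquad\text{whenever }\eta\geq1/n.\]
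By (\ref{unif}), \(|v^TG_Vv|\leq1+o(1)\) on \(\Omega_K.\) Since \(s_1|\theta|<1,\) on this set
\[\im v^TG_{M_0}v=\frac{\im v^TG_Vv}{|1+s\theta\,v^TG_Vv|^2}\leq\frac Ct\im m\leq\frac{C\eta}{t^2}.\]
Then (\ref{f1}) gives \((v^Tu_k)^2\leq C/(nt^2)\) for all \(k,\) which implies (P2).

\underline{Case (L).} Let \(V_1\) be the top left \(n_0\times n_0\) block of \(V,\) and \(B\) the block below it. The bound \(\|V_1\|\leq n^{-1/4}\) fails with small probability. Put \(q=1+\epsilon/2,\) and
\[\Xi(\omega)=B^TG_{V_0}(\omega)B-(1-t)m(\omega)I,\qquad Q(\omega)=\frac{\|\im\Xi\|+\eta\|\Xi'\|+\eta^2\|\Xi\|}{1+|\omega|}.\]
For any function \(\varphi,\)
\[\E\Big[\big\|B^T\varphi(V_0)B-\tfrac{1-t}{n}\tr\varphi(V_0)\,I\big\|^q\ \Big|\ V_0\Big]\leq Cn^{-q}\tr|\varphi|^q(V_0).\]
Indeed, the terms containing a square of an entry of \(B\) are handled by the inequality \(\E|\sum X_i|^q\leq2\sum\E|X_i|^q\) for independent centered real variables and \(1\leq q\leq2\) (von Bahr and Esseen~\cite{vbe}). The remaining terms have \(L^2\) norm at most \(Cn^{-1}|\varphi(V_0)|\leq Cn^{-1}(\tr|\varphi|^q(V_0))^{1/q}.\)

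For the first two terms of \(Q,\) the trace on the right is at most \(n\eta^{1-q}\im m,\) and for the third it is at most \(n\eta^q.\) Therefore, on \(\Omega'=\Omega_{4K}\cap\{\eta\leq2\},\)
\[\E[Q^q\mid V_0]\leq\frac{C\eta(n\eta)^{1-q}}{t(1+|\omega|)^q}.\]
The integral \(\mathcal I=\int_{\Omega'}Q^q\eta^{-2}\,dE\,d\eta\) thus has expectation \(O(t^{-1}n^{(1-q)/2}),\) and the bound \(\mathcal I\leq n^{(1-q)/4}\) fails with small probability.

The entries of \(\im\Xi,\Xi',\Xi\) are harmonic. Hence, for \(\omega\in\Omega_K\) with \(\im\omega\leq1,\)
\begin{equation}\label{mean}
Q(\omega)^q\leq C\int_{|E+i\eta-\omega|\leq\im\omega/2}Q^q\eta^{-2}\,dE\,d\eta\leq C\mathcal I.
\end{equation}
Integrating \(\Xi'\) down from height one gives \(\|\Xi(\omega)\|\leq C\mathcal I^{1/q}(1+|\omega|)\log n\) at such points. By Schur's formula and (\ref{unif}), the top left block of \(G_{M_0}(\omega)\) is
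\[\Gamma=\big(V_1+s\Theta-\omega-B^TG_{V_0}B\big)^{-1}=\big(s\Theta-g^{-1}+o(1+|\omega|)\big)^{-1},\]
where \(\Theta\) is viewed as an \(n_0\times n_0\) matrix. Since \(|g|^{-1}\geq\max(1,|\omega|/2)\) and \(s_1\|\Theta\|<1,\) we get \(\|\Gamma\|\leq C/(1+|\omega|).\) The identity \(\im\Gamma=\Gamma(\eta+B^T(\im G_{V_0})B)\Gamma^*\) then gives \(\|\im\Gamma\|\leq C(\eta/t+Q).\) By (\ref{f1}),
\[(v_j^Tu_k)^2\leq\frac{C}{nt}+\frac{CQ(\omega_k)}{nd_k}.\]
Finally, \(Q(\omega_k)\leq1,\) so (\ref{mean}) and (\ref{f2}) yield
\[n\sum_k\Big(\frac{Q(\omega_k)}{nd_k}\Big)^2\leq\sum_k\frac{Q(\omega_k)^q}{nd_k^2}\leq\frac{C\mathcal I}{t}.\]
This is small, and (P2) follows.
\end{proof}

\subsection{Integration by Parts}\label{3.5}

We now prove (\ref{goal}). Fix a large \(L.\) Let \(\psi_0,\psi_2\) be multiples of \(x\one_{|x|\leq L},\) and let \(\psi_1\) be a multiple of \((x^2-\E[a_{12}^2\mid|a_{12}|\leq L])\one_{|x|\leq L}.\) Normalize them by
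\[\E[a_{11}\psi_0(a_{11})]=\E[a_{12}\psi_2(a_{12})]=1,\qquad\E[a_{12}^2\psi_1(a_{12})]=2.\]
Let \(\tau_l(x)=p_n(x)^{-1}\int_x^\infty\psi_lp_n,\) where \(p_n\) is the density of \(a_{11}\) for \(l=0\) and of \(a_{12}\) otherwise. These functions vanish outside \([-L,L]\) and satisfy \(\E[\tau_l(a)\varphi'(a)]=\E[\psi_l(a)\varphi(a)].\) In particular, they meet the requirements of subsection~\ref{3.3}.

Recall that \(R_{ij}\) in (\ref{field}) does not depend on \(a_{ij}.\) Integrating by parts in one entry at a time gives, for the functions \(\Phi(H)\) used below,
\begin{equation}\label{ibp}
\frac1n\E\tr(X\nabla\Phi)=\E[\Phi\mathcal D],\qquad\mathcal D=\frac{\sigma_0}{\sqrt n}\sum_i\psi_0(a_{ii})+\frac{\sigma_1}{n}\sum_{i<j}\psi_1(a_{ij})+\frac1{\sqrt n}\sum_{i<j}\psi_2(a_{ij})R_{ij}.
\end{equation}
Let \(n\to\infty\) and then \(L\to\infty.\) Then \(\psi_0(a)-a\) and \(\psi_2(a)-a\) tend to zero in \(L^2.\) So does \(\psi_1(a),\) because \(p\) has an infinite fourth moment. Put \(b_s=b(s\Theta),\) so that \((\dot b_s)_k=k\sigma_{k-1}.\) By the orthogonality of distinct cycles, in this double limit
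\begin{equation}\label{score}
\mathcal D-\langle\dot b_s,Z\rangle=\mathcal D-\sigma_0Z_1-\frac12\sum_{k\geq3}\sigma_{k-1}Z_k\to0\quad\text{in }L^2.
\end{equation}

Let \(\Upsilon(\Pi)=\exp(-\int\vartheta\,d\Pi)\) with \(0\leq\vartheta\in C_c(\R\setminus\{0\}).\) Let \(\Psi_s\) be the product of \(\Upsilon(\Pi_n)\) and a smooth compactly supported function of \(s\) and finitely many \(Z_k.\) For large \(n,\) \(\Upsilon(\Pi_n)\) does not change when an entry \(a_{ij}\) moves within \([-L,L].\) Also \(\nabla Z_k=kN_{k-1}.\)

We have \(\partial_sF_t(H+s\Theta)=\tr(\Theta\nabla F_t(H+s\Theta)).\) Integrate the derivative of \(\one_{\mathcal A}F_t(H+s\Theta)\Psi_s\) in \(s\) and take expectations. By Lemmas~\ref{compare}, \ref{stein} and \ref{spike}, the direction \(\one_{\mathcal A}\Theta\) may be replaced by \(X/n.\) All other terms are bounded, so \(\one_{\mathcal A}\) may be dropped from them. Now apply (\ref{ibp}) to \(\Phi=F_t(H+s\Theta)\Psi_s,\) and use (\ref{score}) and the last claim of Lemma~\ref{stein}. The result is
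\begin{equation}\label{transport}
\E[F_t(H+\varsigma^{-1}\Theta)\Psi_1]-\E[F_t(H)\Psi_0]=\int_0^1\E\big[F_t(H+s\Theta)\,\mathcal L\Psi_s\big]ds+o(1),
\end{equation}
where \(\mathcal L=\partial_s+\langle\dot b_s,Z\rangle-\sum_k(\dot b_s)_k\partial_{Z_k}.\)

Fix \(w\in\mathcal H\) and \(K\in\mathbb N.\) Let \(\chi\) be a smooth cutoff in the variables \((Z_k)_{k\leq K},\) with values in \([0,1]\) and equal to one near the origin. With \(w_s=w-b_s,\) choose, for \(s\in[0,s_1],\)
\[\Psi_s=\Upsilon(\Pi_n)\,\chi(Z/K')\exp\sum_{k\leq K}\frac{(w_s)_kZ_k-(w_s)_k^2/2}{\kappa_k}.\]
In \(\mathcal L\Psi_s\) everything cancels except \(\Psi_s\sum_{k>K}(\dot b_s)_kZ_k/\kappa_k\) and the term containing the derivative of \(\chi.\) Since \(Z\Rightarrow\xi,\) we have \(\limsup_n\E\Psi_s^2\leq e^{\langle w_s,w_s\rangle}.\) It follows that
\[\limsup_n\E|\mathcal L\Psi_s|\leq C\|\Theta\|^K+C(K)/K',\qquad 0\le s\le1.\]

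Pass to a further subsequence along which \(F_t(H+\varsigma^{-1}\Theta)\rightharpoonup\bar F_1.\) In (\ref{transport}), let \(n,\) then \(K',\) then \(K\) tend to infinity. This gives
\[\E[\bar F_1\,\mathcal E(w-b_1)\Upsilon]=\E[\bar F\,\mathcal E(w)\Upsilon]=\E[\bar F(\xi+b_1,\Pi)\,\mathcal E(w-b_1)\Upsilon],\]
where the second equality is the Cameron--Martin formula. The products \(\mathcal E(w)\Upsilon\) span a dense subspace of \(L^2,\) so \(\bar F_1=\bar F(\xi+b(\Theta),\Pi).\) This proves (\ref{goal}) and Proposition~\ref{shift}.

\section{Tail Index \(\alpha\in(2,4)\)}\label{s4}

Return to the original matrix \(H,\) and let \(F\) be a spectral function with \(F(H)\rightharpoonup\bar F\) along a subsequence. It remains to find which functions \(\bar F\) can occur. The first subsection holds for all \(c\in(0,\infty].\)

\subsection{A Large Entry as a Perturbation}

Let \(E_{12}=e_1e_2^T+e_2e_1^T.\) For \(|\zeta|<1,\) the matrix \(\zeta E_{12}\) is admissible of type (L). Its power sums \(\beta(\zeta)=b(\zeta E_{12})\) are \(2\zeta^k\) for even \(k\) and zero for odd \(k.\)

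The intensity of \(\Pi_n\) is \(\pi_n(\zeta)=\binom n2\sqrt n\,p(\sqrt n\zeta),\) which tends to \(c|\zeta|^{-5}\) locally uniformly on \(\R\setminus\{0\}.\) Take \(\vartheta\in C_c((-1,1)\setminus\{0\})\) and a bounded continuous \(\Psi.\) Let \(H_\zeta\) be \(H\) with \(h_{12}\) set to \(\zeta.\) By exchangeability,
\[\E\Big[F(H)\sum_{i<j}\frac{\vartheta(h_{ij})}{\pi_n(h_{ij})}\Psi(Z,\Pi_n-\delta_{h_{ij}})\Big]=\int\vartheta(\zeta)\,\E\big[F(H_\zeta)\Psi(Z(H_\zeta),\Pi_n(H_0))\big]d\zeta.\]
On the right, substitute \(\zeta+h_{12}\) for \(\zeta.\) Since \(h_{12}\to0\) in probability, this replaces \(H_\zeta\) by \(H+\zeta E_{12}\) at a cost \(o(1).\) Moreover, \(Z_1\) is unchanged, and \(Z_k(H+\zeta E_{12})-Z_k=2k\zeta(N_{k-1})_{12}\to0\) in probability for \(k\geq3.\) Proposition~\ref{shift} and dominated convergence therefore give
\begin{equation}\label{mecke}
\E\Big[F(H)\sum_{i<j}\frac{\vartheta(h_{ij})}{\pi_n(h_{ij})}\Psi(Z,\Pi_n-\delta_{h_{ij}})\Big]\to\int\vartheta(\zeta)\,\E[\bar F(\xi+\beta(\zeta),\Pi)\Psi(\xi,\Pi)]\,d\zeta.
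\end{equation}

\subsection{Loss of the Even Power Sums}

Let \(c=\infty.\) The sum \(\sum_{i<j}\vartheta(h_{ij})/\pi_n(h_{ij})\) has mean \(\int\vartheta\) and variance at most \(\int\vartheta^2/\pi_n\to0.\) The left side of (\ref{mecke}) thus tends to \(\E[\bar F\Psi]\int\vartheta.\) Hence \(\bar F(\xi+\beta(\zeta))=\bar F(\xi)\) almost surely, for almost every \(\zeta\in(-1,1).\)

The function \(S(w)=\E\bar F(\xi+w)=\E[\bar F\mathcal E(w)]\) is smooth on \(\mathcal H,\) so \(S(w+\beta(\zeta))=S(w)\) for all \(w\) and all \(|\zeta|<1.\) Differentiating in \(\zeta,\) and using that \(w\) is arbitrary, gives \(\langle\nabla S(w),\beta'(\zeta)\rangle=0.\) The left side is a power series in \(\zeta\) whose coefficients are the even coordinates of \(\nabla S(w).\) Thus \(S\) depends only on the odd coordinates.

Let \(b^{\rm o}\) be \(b(\Theta)\) with its even coordinates set to zero. By Proposition~\ref{shift},
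\[\E F(H+\Theta)\to S(b(\Theta))=S(b^{\rm o})=\E[\bar F\mathcal E(b^{\rm o})].\]
The identity \(\sum_{k\geq1}\theta^kT_k(x)/k=-\log(1-\theta x+\theta^2)\) shows that \(f_\Theta=\sum_kb^{\rm o}_kT_k/\kappa_k\) on \([-2,2].\) By Lemma~\ref{linear}(i), \(\mathcal E_n=\exp(\tr f_\Theta(H)-\Sigma^2/2)\) converges to \(\mathcal E(b^{\rm o})\) jointly with \(Z.\) For each \(K>0,\) we conclude that
\[\E F(H+\Theta)-\E[F(H)\min(\mathcal E_n,K)]\to\E[\bar F\cdot(\mathcal E(b^{\rm o})-K)_+].\]
Since \(p>0,\) the density \(d\mu_\Theta/d\mu_0\) exists. Choose for \(F\) the sign of \(d\mu_\Theta/d\mu_0-\min(\mathcal E_n,K).\) Every subsequence has a further one along which \(\bar F\) exists, so
\[\limsup_{n\to\infty}\Big\|\frac{d\mu_\Theta}{d\mu_0}-\min(\mathcal E_n,K)\Big\|_{L^1(\mu_0)}\leq\E(\mathcal E(b^{\rm o})-K)_+.\]
The right side tends to zero as \(K\to\infty.\) This gives the expansion of the likelihood ratio, and
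\[d_{TV}(\mu_\Theta,\mu_0)\to\tfrac12\E|\mathcal E(b^{\rm o})-1|=\Pp(|N(0,1)|\leq\Sigma/2).\]
The limit \(\mathcal E(b^{\rm o})\) is positive with mean one, so Le Cam's first lemma gives mutual contiguity. Theorem~\ref{th2} is proved.

\section{Tail Index \(\alpha=4\)}\label{s5}

Let \(c<\infty.\) We use two standard facts about a Poisson process \(\Pi\) with intensity \(\pi\) (see Last and Penrose~\cite{lp}). These are the Mecke formula, for integrable \(\varphi,\) and the Poincar\'e inequality, for square integrable \(\varphi:\)
\[\E\sum_{\zeta\in\Pi}\varphi(\zeta,\Pi)=\int\E\varphi(\zeta,\Pi+\delta_\zeta)\,\pi(d\zeta),\qquad\operatorname{Var}\varphi(\Pi)\leq\int\E\big(\varphi(\Pi+\delta_\zeta)-\varphi(\Pi)\big)^2\pi(d\zeta).\]
The function \(\langle\beta(\zeta),\beta(\zeta)\rangle\) is \(O(\zeta^8)\) at zero and has logarithmic singularities at \(\pm1.\) It is therefore \(\pi\)-integrable on \((-1,1),\) and
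\[\beta(\Pi):=\int_{|\zeta|<1}\beta(\zeta)\,(\Pi-\pi)(d\zeta)\]
belongs to \(\mathcal H\) almost surely. By (\ref{Ydef}), \(Y=\xi+\beta(\Pi).\) The Cameron--Martin formula shows that \(L_\Theta\) exists, with \(L_\Theta(Y)=\E[\mathcal E(b(\Theta))\mid Y]>0.\) Let \(\Pi_>\) be the restriction of \(\Pi\) to \(\{|\zeta|>1\};\) it is independent of \(Y.\)

\subsection{The Spectrum Reveals No More than \(Y\)}

Let \(F\) be a spectral function with \(F(H)\rightharpoonup\bar F\) along a subsequence. Up to \(o(1),\) the sum on the left of (\ref{mecke}) is a fixed continuous function of \((Z,\Pi_n),\) and it is bounded in \(L^2.\) By the Mecke formula, the left side of (\ref{mecke}) tends to \(\int\vartheta(\zeta)\E[\bar F(\xi,\Pi+\delta_\zeta)\Psi(\xi,\Pi)]d\zeta.\) Therefore
\begin{equation}\label{inv}
\bar F(\xi,\Pi+\delta_\zeta)=\bar F(\xi+\beta(\zeta),\Pi)\qquad\text{almost surely, for almost every }|\zeta|<1.
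\end{equation}

Define \(\tilde F(y,\Pi)=\bar F(y-\beta(\Pi),\Pi).\) Translations by elements of \(\mathcal H\) preserve the null sets of the law of \(\xi,\) and \(\beta(\Pi+\delta_\zeta)=\beta(\Pi)+\beta(\zeta).\) So (\ref{inv}) says that \(\tilde F(\xi,\Pi+\delta_\zeta)=\tilde F(\xi,\Pi)\) almost surely, for almost every \(|\zeta|<1.\) Apply the Poincar\'e inequality to the restriction of \(\Pi\) to \((-1,1),\) with \(\xi\) and \(\Pi_>\) fixed. It shows that \(\tilde F\) depends on \(\Pi\) only through \(\Pi_>.\) In other words, \(\bar F(\xi,\Pi)=\tilde F(Y,\Pi_>)\) almost surely. Proposition~\ref{shift} now gives
\begin{equation}\label{upper}
\E F(H+\Theta)\to\E\tilde F(Y+b(\Theta),\Pi_>)=\E[\bar F\,L_\Theta(Y)].
\end{equation}

\subsection{The Spectrum Reveals \(Y\)}

Let \(f\in C_c^\infty\) with \(\hat f_2=0.\) Then \(D_f\) is continuous, and \(|D_f(\zeta)|\leq C\min(\zeta^4,1).\) The entries with \(|h_{ij}|\notin[1/K,K]\) thus contribute \(O(K^{-4})\) to the variance of \(\sum_{i<j}D_f(h_{ij}).\) By Lemma~\ref{linear}(ii) and (\ref{joint}),
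\[\tr f(H)-\E\tr f(H)\Rightarrow\ell(f):=\sum_{k\in\mathbb K}\hat f_k\xi_k+\int D_f\,d(\Pi-\pi),\]
jointly with \((Z,\Pi_n)\) and for finitely many \(f.\)

If \(f\) is even and vanishes on \([-2,2],\) then \(\ell(f)\) equals \(2\sum_{\zeta\in\Pi_>}f(\zeta+\zeta^{-1})\) minus a constant. These variables determine the moduli of the points of \(\Pi_>.\) If \(f=T_k\) on \([-2,2]\) with \(k\in\mathbb K,\) then \(\ell(f)-Y_k\) is a function of those moduli. Hence \(Y\) is measurable with respect to the family \((\ell(f)).\)

Given \(\varepsilon>0,\) there is consequently a bounded continuous function \(\Gamma\) of finitely many \(\ell(f)\) with \(\E|L_\Theta(Y)-\Gamma|\leq\varepsilon.\) Let \(\Gamma_n\) be the same function of the variables \(\tr f(H)-\E\tr f(H).\) By (\ref{upper}),
\[\E F(H+\Theta)-\E[F(H)\Gamma_n]\to\E[\bar F\cdot(L_\Theta(Y)-\Gamma)].\]
Choosing for \(F\) the sign of \(d\mu_\Theta/d\mu_0-\Gamma_n,\) as in Section~\ref{s4}, we obtain
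\[\limsup_{n\to\infty}\Big\|\frac{d\mu_\Theta}{d\mu_0}-\Gamma_n\Big\|_{L^1(\mu_0)}\leq\varepsilon.\]
Now \(\Gamma_n\Rightarrow\Gamma,\) jointly for finitely many \(\Theta,\) and \(\varepsilon\) is arbitrary. This proves the convergence of the likelihood ratios, and
\[d_{TV}(\mu_\Theta,\mu_0)\to\tfrac12\E|L_\Theta(Y)-1|=d_{TV}(Y+b(\Theta),Y).\]
Since \(L_\Theta(Y)\) is positive with mean one, the laws are mutually contiguous. This completes the proofs of Theorem~\ref{th3} and Corollary~\ref{cor}.

\begin{thebibliography}{99}
\bibitem{alr} M. Aizenman, J. L. Lebowitz, D. Ruelle, \textit{Some rigorous results on the Sherrington--Kirkpatrick spin glass model}, Comm. Math. Phys. 112 (1987).
\bibitem{abp} A. Auffinger, G. Ben Arous, S. P\'ech\'e, \textit{Poisson convergence for the largest eigenvalues of heavy tailed random matrices}, Ann. Inst. H. Poincar\'e Probab. Statist. 45 (2009).
\bibitem{vbe} B. von Bahr, C.-G. Esseen, \textit{Inequalities for the \(r\)th absolute moment of a sum of random variables, \(1\leq r\leq2\)}, Ann. Math. Statist. 36 (1965).
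\bibitem{bbp} J. Baik, G. Ben Arous, S. P\'ech\'e, \textit{Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices}, Ann. Probab. 33 (2005).
\bibitem{bl} J. Baik, J. O. Lee, \textit{Fluctuations of the free energy of the spherical Sherrington--Kirkpatrick model with ferromagnetic interaction}, arXiv:1607.01089.
\bibitem{bm} D. Banerjee, Z. Ma, \textit{Optimal hypothesis testing for stochastic block models with growing degrees}, preprint (2017).
\bibitem{bgm} F. Benaych-Georges, A. Maltsev, \textit{Fluctuations of linear statistics of half-heavy-tailed random matrices}, arXiv:1410.5624.
\bibitem{cdf} M. Capitaine, C. Donati-Martin, D. F\'eral, \textit{The largest eigenvalues of finite rank deformation of large Wigner matrices: convergence and nonuniversality of the fluctuations}, Ann. Probab. 37 (2009).
\bibitem{chanlee} T.-K. Chan, J. O. Lee, \textit{Linear spectral statistics for entrywise-transformed spiked Wigner matrices under shifted \(L^4\) profile admissibility}, arXiv:2608.07820.
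\bibitem{chenli} X. Chen, S. Li, \textit{Low-degree hardness rules out eigenvalue tests but not eigenvector tests}, arXiv:2611.34728.
\bibitem{cl} H. W. Chung, J. O. Lee, \textit{Weak detection in the spiked Wigner model}, arXiv:1809.10827.
\bibitem{old} S. Diaconu, \textit{More limiting distributions for eigenvalues of Wigner matrices}, arXiv:2203.08712.
\bibitem{source} S. Diaconu, \textit{Finite rank perturbations of heavy-tailed Wigner matrices}, arXiv:2208.02756.
\bibitem{dhs} J. Ding, S. B. Hopkins, D. Steurer, \textit{Estimating rank-one spikes from heavy-tailed noise via self-avoiding walks}, NeurIPS (2020).
\bibitem{eprsy} L. Erd\H os, S. P\'ech\'e, J. A. Ram\'irez, B. Schlein, H.-T. Yau, \textit{Bulk universality for Wigner matrices}, arXiv:0905.4176.
\bibitem{han} Y. Han, \textit{Deformed Fr\'echet law for Wigner and sample covariance matrices with tail in crossover regime}, arXiv:2402.05590.
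\bibitem{lp} G. Last, M. Penrose, \textit{Lectures on the Poisson Process}, Cambridge University Press (2017).
\bibitem{mrz} A. Montanari, D. Reichman, O. Zeitouni, \textit{On the limitation of spectral methods: from the Gaussian hidden clique problem to rank one perturbations of Gaussian tensors}, NIPS (2015).
\bibitem{omh} A. Onatski, M. J. Moreira, M. Hallin, \textit{Asymptotic power of sphericity tests for high-dimensional data}, Ann. Statist. 41 (2013).
\bibitem{peche} S. P\'ech\'e, \textit{The largest eigenvalue of small rank perturbations of Hermitian random matrices}, Probab. Theory Related Fields 134 (2006).
\bibitem{pwbm} A. Perry, A. S. Wein, A. S. Bandeira, A. Moitra, \textit{Optimality and sub-optimality of PCA I: spiked random matrix models}, Ann. Statist. 46 (2018).
\bibitem{vsw} P. von Soosten, S. Warzel, \textit{Non-ergodic delocalization in the Rosenzweig--Porter model}, arXiv:1709.10313.
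\bibitem{sosh} A. Soshnikov, \textit{Poisson statistics for the largest eigenvalues of Wigner random matrices with heavy tails}, Electron. Comm. Probab. 9 (2004).
\end{thebibliography}

\end{document}
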